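# A Counting Proof of the Symmetric Offloading Equilibrium in Priced Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless devices (WDs) that share a priced edge server must decide whether to offload without knowing how crowded the server will be. The main theorem of Yan, Bi, Duan and Zhang describes the symmetric Bayesian equilibrium of this game by one threshold parameter, which is the unique root of a scalar equation. In this paper, we prove their theorem from one counting identity. We assume independent private information and a common continuous valuation distribution, and we use no auxiliary lemma, guessed strategy, binomial law or derivative. The identity also shows that all equilibria are symmetric when the valuation density is below the server's CPU frequency, and that this can fail at equality. We then simplify the proof of the same authors' equal-price result. For cached programs of equal workload and a regular distribution with a continuous positive density on an interval, completing a square shows that their common price is globally optimal whenever its defining equation has a solution. We determine exactly when it has one.

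**Index Terms:** Mobile edge computing, task offloading, Bayesian equilibrium, service pricing.

## I. Introduction

Mobile edge computing (MEC) allows a wireless device (WD) to have its task executed by a server at a nearby base station (BS). The server's CPU is shared, so the benefit to one WD depends on how many others offload. That number depends in turn on information which the other WDs keep private.

Yan, Bi, Duan and Zhang [1] modeled this situation as a two-stage game. The BS caches and prices service programs in Stage I, and the WDs decide whether to offload in Stage II. Their main theorem [1, Theorem 1] gives the WDs' symmetric equilibrium. Its proof starts from a complete-information lemma, posits a common threshold for the competing WDs, and identifies the binomial law of the number who offload. It then checks the monotonicity of a function and its signs at two endpoints. This suggests a first question: *How much of that argument does the theorem need?*

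The main application in [1] is that cached programs of equal workload should have equal prices [1, Proposition 6.2]. The argument there differentiates the equilibrium implicitly, derives coupled first-order conditions, and checks that a common price satisfies them. Hence our second question: *Can the optimality of a common price be seen directly?*

Our contributions are the following.

- *Counting proof of the main theorem:* We obtain the threshold rule, its equation, its uniqueness and its bounds from one identity, for any continuous valuation distribution. The original proof is already short, so the saving is modest. Both proofs use the fact that a continuous, strictly increasing function takes each intermediate value once.
- *Role of symmetry:* The proof in [1] assumes symmetry. We show that the assumption cannot be removed in general, and that it holds automatically if the valuation density is below the server's CPU frequency.
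- *Equal prices by completing a square:* For equal workloads and a regular distribution (Assumption 1 below), one algebraic identity replaces the implicit differentiation and the coupled first-order conditions. It proves global optimality whenever the price equation of [1] is solvable, whereas [1] verifies stationarity. Regularity alone does not ensure solvability, and we give the exact condition.

Sections II and III describe the model and the game. Section IV proves the main theorem, Section V treats pricing, and Section VI concludes.

### A. Related Work

The model, the threshold equation and the price equation are due to [1], which contains the only earlier proof of this theorem known to us. For divisible tasks, [2] also derived a threshold policy by passing from complete to incomplete information. Equilibria of other priced offloading games were studied in [3], [4].

Our tools are standard in economics. Cutoff strategies are the usual description of equilibria in entry games with private information, for which [5] gave uniqueness conditions. The principle that sufficiently dispersed types give a unique equilibrium was developed in [6] for games of strategic complements, and our density condition is of that kind. Regular distributions come from Myerson [7]. Optimizing over quantities instead of prices, and equating marginal revenue across markets, is the classical monopoly argument that Bulow and Roberts [8] applied to auctions. We claim no novelty for these ideas. No result of the cited papers is used in our proofs.

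## II. System Model

We use the model of [1], with $M\ge2$ WDs, $N$ programs, and a server of CPU frequency $f^c>0$.

### A. Computation Model

A task for program $j$ takes $L_j>0$ CPU cycles, and the BS charges $\pi_j$ per cycle. WD $i$ has one task, with program type $\varphi_i$, local execution time $\tau_i^l$ and upload time $\tau_i^u$. It either offloads ($a_i=1$) or computes locally ($a_i=0$). The $m=\sum_k a_k$ offloaded tasks share the CPU equally, so the cost of WD $i$ is

$$
U_i=\begin{cases}\tau_i^l, & a_i=0,\\[2pt] \tau_i^u+L_{\varphi_i}\left(m/f^c+\pi_{\varphi_i}\right), & a_i=1.\end{cases}\tag{1}
$$

### B. Information Model

The triples $(\varphi_i,\tau_i^l,\tau_i^u)$ are private and independent across WDs. Define the valuation and the net valuation of WD $i$ by

$$
\theta_i=\frac{\tau_i^l-\tau_i^u}{L_{\varphi_i}},\qquad \beta_i=\theta_i-\pi_{\varphi_i}.
$$

Each $\theta_i$ has the same continuous distribution function $F$. The type $\varphi_i$ equals $j$ with probability $q_j$ and is independent of $\theta_i$, as [1, eq. (14)] presupposes. Thus

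$$
G(\delta):=\Pr(\beta_i<\delta)=\sum_{j=1}^Nq_jF(\delta+\pi_j).\tag{2}
$$

We represent an uncached program by $\pi_j=+\infty$, with $F(+\infty)=1$. In all cases, $G:\mathbb R\to[0,1]$ is continuous and nondecreasing.

## III. Two-Stage Game Formulation

### A. WDs' Problem in Stage II

A strategy maps a WD's private information to its action. A profile of strategies is a *Bayesian equilibrium* if each WD minimizes its expected cost, given its own information and the others' strategies. As in [1], an indifferent WD offloads. Indifference will have probability zero, so this convention affects only a null event.

We call a profile *symmetric* if all WDs have the same probability of offloading. This includes the common-threshold profiles considered in [1].

### B. BS' Problem in Stage I

The BS caches a set $\hat{\mathcal N}$ of programs that fits in its storage, paying $r_j$ for program $j$. It anticipates symmetric equilibrium play and sets prices to maximize

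$$
U_B=\sum_{i=1}^M\sum_{j\in\hat{\mathcal N}}L_j\pi_j\Pr(a_i=1,\ \varphi_i=j)-\sum_{j\in\hat{\mathcal N}}r_j.\tag{3}
$$

## IV. Analysis of the Offloading Equilibrium in Stage II

We now state and prove the main theorem of [1].

***Theorem 1 (symmetric offloading equilibrium):*** For every price vector $\boldsymbol\pi$, Stage II has exactly one symmetric Bayesian equilibrium. In it, WD $i$ offloads if and only if $\pi_{\varphi_i}\le\theta_i-\delta^*(\boldsymbol\pi)$, where $\delta^*(\boldsymbol\pi)$ is the unique real solution of

$$
\delta-\frac{(M-1)(1-G(\delta))+1}{f^c}=0.\tag{4}
$$

Moreover, $1/f^c\le\delta^*(\boldsymbol\pi)\le M/f^c$.

*Proof.* Fix any profile, and let $\delta_i$ be the expected value of $m/f^c$ if WD $i$ offloads. By independence, $\delta_i$ does not depend on WD $i$'s information. Each of the $M$ tasks is either at the server or kept by another WD, so

$$
f^c\delta_i+\sum_{k\ne i}\Pr(a_k=0)=M.\tag{5}
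$$

By (1), offloading saves $L_{\varphi_i}(\beta_i-\delta_i)$ in expectation, so the best response is to offload exactly when $\beta_i\ge\delta_i$. In a symmetric profile, (5) makes all $\delta_i$ equal. By (2) and (5), the symmetric equilibria are therefore precisely the common rules "offload when $\beta_i\ge\delta$" with

$$
H(\delta):=f^c\delta+(M-1)G(\delta)=M,
$$

which is (4) rearranged. Since $G$ is continuous, nondecreasing and bounded, $H$ is an increasing bijection of $\mathbb R$. So $\delta^*=H^{-1}(M)$ is the only solution, and $0\le G\le1$ gives $1\le f^c\delta^*\le M$. ∎

Since $H$ is increasing, a WD whose program is cached offloads exactly when $H(\beta_i)\ge M$. It can therefore find its equilibrium action with one evaluation of $G$, without the bisection search for $\delta^*$ proposed in [1].

Identity (5) holds for every profile, so it also tells us about asymmetric equilibria.

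***Proposition 4.1:***

1. If $F$ has a density $f$ with $f<f^c$ almost everywhere, then the equilibrium in Theorem 1 is the only Bayesian equilibrium.
2. For every $M\ge2$, there is an instance in which $F$ is uniform with density exactly $f^c$ and an asymmetric equilibrium exists.

*Proof.* See Appendix A. ∎

Uniform distributions satisfy the assumptions of [1, Theorem 1]. Part 2 thus shows that the theorem would be false if read as a statement about all equilibria. Part 1 covers the baseline simulation setting of [1], where the density is $5\times10^6$ and $f^c=10^8$.

## V. Pricing of Equal-Workload Programs in Stage I

### A. BS' Profit Maximization

Write $\bar F=1-F$. The following assumption is used only in this section and in Appendix B. It is the regularity assumption of [1], with the conditions on the density made explicit.

***Assumption 1 (regular distribution):*** $F$ has a density $f$ that is continuous and positive on an open interval $I$, possibly unbounded, and zero elsewhere. The function $y(t)=t-\bar F(t)/f(t)$ is nondecreasing on $I$.

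Fix a nonempty cached set $\hat{\mathcal N}$ with $L_j=L$ and $q_j>0$ for all $j\in\hat{\mathcal N}$. Sums over $j$ in this section run over $\hat{\mathcal N}$. Put $Q=\sum_jq_j$ and $\kappa=(M-1)/f^c$. By Theorem 1, the profit (3) equals $MLR-\sum_jr_j$, where

$$
R=\sum_jq_j\pi_j\bar F(\delta^*+\pi_j).
$$

Let $\delta^*(\pi)$ be the equilibrium parameter when every cached program has price $\pi$. The price equation of [1, Proposition 6.2] is

$$
\pi=\frac{\bar F(t)}{f(t)}+\kappa Q\bar F(t),\qquad\text{where } t=\delta^*(\pi)+\pi\in I.\tag{6}
$$

***Proposition 5.1 (equal workloads):*** Under Assumption 1, equation (6) has at most one solution. It has one if and only if

$$
\inf_Iy-2\kappa Q<\frac1{f^c}<\sup_Iy.\tag{7}
$$

In that case, the solution $\pi^*$ is positive, and charging $\pi^*$ for every cached program maximizes $U_B$ over all real price vectors for $\hat{\mathcal N}$. If $y$ is strictly increasing, there is no other maximizer.

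*Proof.* We use the thresholds $t_j=\delta^*+\pi_j$ as variables. By (2) and (4),

$$
\pi_j=t_j-\frac1{f^c}-\kappa p,\qquad\text{where } p=\sum_jq_j\bar F(t_j).\tag{8}
$$

Conversely, given any real numbers $t_j$, define prices by (8). Then $1/f^c+\kappa p$ solves (4), so it equals $\delta^*$. Prices and thresholds thus correspond bijectively, and equal prices correspond to equal thresholds.

*Existence and uniqueness:* For a common threshold $t\in I$, substituting (8) turns (6) into

$$
y(t)-2\kappa Q\bar F(t)=\frac1{f^c}.\tag{9}
$$

The left side is continuous and strictly increasing. Its limits at the two ends of $I$ are the outer terms of (7). So (9) has at most one solution $t^*$, and it has one exactly when (7) holds. The corresponding price is positive by (6).

*Optimality:* Put $p^*=Q\bar F(t^*)$ and $h(t)=(t-y(t^*))\bar F(t)$. By (9), $y(t^*)=1/f^c+2\kappa p^*$. Hence, for arbitrary thresholds, (8) gives

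$$
R=\sum_jq_jh(t_j)+2\kappa p^*p-\kappa p^2=\sum_jq_jh(t_j)-\kappa(p-p^*)^2+\kappa(p^*)^2.\tag{10}
$$

The continuous function $h$ has slope $1$ to the left of $I$ and vanishes to the right of $I$. On $I$,

$$
h'(t)=f(t)\bigl(y(t^*)-y(t)\bigr).
$$

So $t^*$ maximizes $h$ over $\mathbb R$, uniquely if $y$ is strictly increasing. Setting every $t_j=t^*$ maximizes each $h(t_j)$ and also makes the square $(p-p^*)^2$ in (10) vanish. This proves both optimality claims. ∎

The next corollary shows that (7) holds in the usual cases.

***Corollary 5.1:*** Under Assumption 1, condition (7) holds if $F$ has a finite mean and $1/f^c\in I$.

*Proof.* See Appendix B. ∎

Proposition 6.2 of [1] asserts that (6) is solvable under regularity alone, but a further condition is needed. For example, $\bar F(t)=(1+t^2)^{-1/2}$ on $I=(0,\infty)$ gives $y(t)=-1/t$. This function is strictly increasing and negative, so (6) has no solution.

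### B. Uniformly Distributed Valuations

Let $F$ be uniform on $(\underline\theta,\bar\theta)$ with $\underline\theta<1/f^c<\bar\theta$. Then $y(t)=2t-\bar\theta$, and Corollary 5.1 applies. Equation (9) reads $2(t^*-\kappa p^*)=\bar\theta+1/f^c$, so (8) gives

$$
\pi^*=\frac{\bar\theta}{2}-\frac1{2f^c}.
$$

This is the price found in [1, Propositions 5.2 and 6.3] for uniform pricing and for two programs of equal workload. By Proposition 5.1, it is the unique global optimum for any number of cached programs of equal workload.

## VI. Conclusions

Counting the tasks at the server and at the WDs gives the symmetric offloading equilibrium of [1] directly, for every continuous valuation distribution. The same count excludes asymmetric equilibria when the density is below $f^c$. For equal workloads, under Assumption 1 and condition (7), writing the revenue in terms of thresholds reduces the global optimality of a common price to completing a square.

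## Appendix A: Proof of Proposition 4.1

*Part 1.* In any equilibrium, each WD $k$ offloads exactly when $\beta_k\ge\delta_k$, so $\Pr(a_k=0)=G(\delta_k)$. Subtracting (5) for WD $k$ from (5) for WD $i$ gives

$$
f^c(\delta_i-\delta_k)=G(\delta_i)-G(\delta_k).
$$

If $\delta_i>\delta_k$, then (2) and $f<f^c$ make the right side strictly smaller than the left side. Hence all $\delta_i$ are equal, the equilibrium is symmetric, and Theorem 1 applies.

*Part 2.* Take $f^c=1$ and a single cached program of price $\pi$. Let $\theta_i$ be uniform on $[\pi+1,\pi+2]$, so that $G(1)=0$ and $G(2)=1$. Let WD 1 offload when $\beta_1\ge1$, and let every other WD $k$ offload when $\beta_k\ge2$. Then (5) gives

$$
\delta_1=M-(M-1)=1,\qquad \delta_k=M-(M-2)=2\quad(k\ne1).
$$

Every WD is therefore playing its best response. WD 1 offloads with probability one and the others with probability zero. ∎

## Appendix B: Proof of Corollary 5.1

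The first inequality of (7) follows from $y(1/f^c)<1/f^c$. Suppose that the second fails. Then $(t-1/f^c)\bar F(t)$ has derivative $f(t)(1/f^c-y(t))\ge0$ on $I$. It is positive at the points of $I$ above $1/f^c$, so it cannot tend to zero at the upper end of $I$. But it does tend to zero there, by continuity of $F$ if that end is finite and by the finite mean otherwise. This is a contradiction. ∎
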